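# Maximal Ancestral Graph Score Pruning via a Single Forbidden Path

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact search for score-optimal maximal ancestral graphs (MAGs) relies on discarding local scores before the search begins. This is more delicate than for Bayesian networks, since a subgraph of a MAG need not be a MAG. Rantanen, Hyttinen and Järvisalo gave a pruning rule for MAGs and derived its correctness from five lemmas on inducing paths and single-edge deletions. We give a direct proof of their theorem in full generality, using only the definitions. All edges are deleted at once, and maximality follows from the absence of one directed path and its mirror image. The same proof also justifies a slightly stronger rule.

## 1 INTRODUCTION

In Bayesian network structure learning, a candidate parent set can be discarded if one of its proper subsets scores at least as well [de Campos and Ji, 2011]. The reason is that deleting edges preserves acyclicity. Deleting edges also preserves ancestrality, which Chen et al. [2021] use to prune scores when learning ancestral graphs that are not required to be maximal.

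For maximal ancestral graphs (MAGs) [Richardson and Spirtes, 2002], however, a deletion may leave the two ends of an inducing path non-adjacent. Rantanen et al. [2021, Theorem 1] found local conditions under which this cannot happen, and used them in their exact search approach. To our knowledge, theirs is the only published proof of this theorem. It first describes the inducing paths of a MAG (their Lemmas 1 and 2), then treats three kinds of single-edge deletion (their Lemmas 3–5), and finally combines these results.

In this work, we replace that development with one short argument that compares the initial graph directly with the final one. The starting point is known: on an inducing path, the neighbor of each endpoint is an ancestor of the opposite endpoint. This fact, and the consequence that the path is bidirected, appear in Lemma 1 of Rantanen et al. [2021] and go back to the study of inducing paths by Richardson and Spirtes [2002, Section 4]. Our contribution is to show that a single application of this fact, to the final graph, gives the entire theorem. No deletion lemmas or intermediate graphs are needed, and none of the cited results is assumed.

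## 2 MAGS AND LOCAL SCORES

All graphs have a finite node set and may contain directed and bidirected edges. We write $\mathrm{pa}_G(x)$ for the set of parents of $x$ in $G$. We write $a\leadsto b$, and call $a$ an *ancestor* of $b$, if a directed path with at least one edge leads from $a$ to $b$. An inner node of a path is a *collider* if both of its edges on the path have an arrowhead at it. A path is *inducing* if each of its inner nodes is a collider and an ancestor of one of the two endpoints.

**Definition 1** (MAG). *A graph is* ancestral *if it has no directed cycle and no edge $a\leftrightarrow b$ with $a\leadsto b$. It is a* MAG *if, in addition, the endpoints of every inducing path are adjacent.*

Thus, in an ancestral graph,

$$a\leftarrow b\ \text{ or }\ a\leftrightarrow b\quad\Longrightarrow\quad a\text{ is not an ancestor of }b. \tag{$*$}$$

**Definition 2** (local c-component). *A* local c-component *$(C,P)$ consists of a connected graph $C$ with only bidirected edges, possibly a single node, and a parent set $P(x)$ for each node $x$ of $C$. Parents may lie inside or outside $C$.*

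The *components* of a graph $G$ are the connected components of its bidirected part, each equipped with the parent sets that its nodes have in $G$. Given local scores $s(C,P)$, the score of $G$ is

$$s(G)=\sum_{(C,P)\text{ a component of }G}s(C,P).$$

Rantanen et al. [2021] use the Gaussian BIC score, but here the local scores can be arbitrary real numbers.

**Problem 1** (MAG structure learning). *Maximize $s(G)$ over the class $\mathcal G$ of MAGs on a given node set in which each component $(C,P)$ has at most $c$ nodes and satisfies $\sum_{x\in C}|P(x)|\le p$.*

Taking $c=p=\infty$ gives the unrestricted problem.

## 3 PRUNING LOCAL SCORES

We first state the rule of Rantanen et al. [2021], then prove it correct, and finally compare the two proofs.

### 3.1 THE PRUNING RULE

**Definition 3.** *Two nodes $x,y$ of a local c-component $(C,P)$ form a* maximality-preserving pair *if*

*(a) every path between $x$ and $y$ in $C$ has at most three nodes, or*

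*(b) $P(x)\subseteq P(y)$ or $P(y)\subseteq P(x)$.*

**Pruning Rule** [Rantanen et al., 2021]. *Let $(C',P')$ and $(C_1,P_1),\dots,(C_n,P_n)$ be distinct local c-components, where the node sets of $C_1,\dots,C_n$ partition that of $C'$. Discard $s(C',P')$ if*

*(1) $\sum_i s(C_i,P_i)\ge s(C',P')$;*

*(2) $P_i(x)\subseteq P'(x)$ for every $i$ and every $x\in C_i$;*

*(3) every edge of every $C_i$ is an edge of $C'$; and*

*(4) whenever $x,y\in C_i$ and the edge $x\leftrightarrow y$ is in $C'$ but not in $C_i$, the pair $\{x,y\}$ is maximality-preserving in $(C_i,P_i)$.*

This is their Pruning Rule 2, and the case $n=1$ is their Pruning Rule 1. The word "distinct" only makes explicit that a score is not pruned by comparison with itself.

The standard example of non-maximality [Richardson and Spirtes, 2002] shows why (4) is needed. Let $H$ consist of the cycle $x\leftrightarrow u\leftrightarrow v\leftrightarrow y\leftrightarrow x$ and the edges $u\to y$ and $v\to x$. Then $H$ is a MAG, but deleting $x\leftrightarrow y$ leaves the inducing path $x\leftrightarrow u\leftrightarrow v\leftrightarrow y$ with non-adjacent endpoints.

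### 3.2 CORRECTNESS OF THE RULE

**Theorem 1** [Rantanen et al., 2021]. *Under the conditions of the Pruning Rule, let $G'\in\mathcal G$ have the component $(C',P')$, and obtain $G$ by replacing it with $(C_1,P_1),\dots,(C_n,P_n)$. Then $G\in\mathcal G$ and $s(G)\ge s(G')$. Consequently, an optimal MAG remains available after $s(C',P')$ is discarded, and even after all scores covered by the rule are discarded together.*

*Proof.* By (2) and (3), $G$ is a subgraph of $G'$, so it is ancestral and respects the limits $c$ and $p$. By (1), $s(G)\ge s(G')$.

Suppose that $G$ has an inducing path $\pi=(x,u,\dots,v,y)$ with $x$ and $y$ non-adjacent, where possibly $u=v$. Since $u$ and $v$ are colliders, $(*)$ shows that $u$ is not an ancestor of $x$ and **$v$ is not an ancestor of $y$**, in $G'$ and hence also in $G$. As $\pi$ is inducing, we must have $u\leadsto y$ and $v\leadsto x$ in $G$. Each statement on the left below is therefore false, and by symmetry so is its mirror image under exchanging $(x,u)$ with $(y,v)$.

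| | If | then $v$ is an ancestor of $y$ in $G'$ via |
|---|---|---|
| (i) | $u=v$ | $v=u\leadsto y$ |
| (ii) | $x\to u$ in $G$ | $v\leadsto x\to u\leadsto y$ |
| (iii) | $x\to y$ in $G'$ | $v\leadsto x\to y$ |
| (iv) | $\mathrm{pa}_G(x)\subseteq\mathrm{pa}_G(y)$ | $v\leadsto x$, with its last edge $w\to x$ replaced by $w\to y$ |

The path $\pi$ is also inducing in the MAG $G'$, so $G'$ has an edge between $x$ and $y$. By (iii), this edge is $x\leftrightarrow y$. It is absent from $G$, so it belongs to $C'$. All inner nodes of $\pi$ are colliders, so by (ii) every edge of $\pi$ is bidirected. Hence $\pi$ lies in the $C_i$ that contains $x$. Now the pair $\{x,y\}$ fails (a) by (i) and fails (b) by (iv), contradicting (4). Thus $G\in\mathcal G$.

For the last claim, take an optimal MAG with as few edges as possible. If the rule applied to one of its components, the replacement would give a proper subgraph that is also an optimal MAG. So none of its local scores is discarded. $\square$

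### 3.3 COMPARISON AND A STRONGER RULE

Rows (i), (ii) and (iii) take the places of Lemmas 3, 1 and 5 of Rantanen et al. [2021], respectively, and row (iv) takes the place of their Lemmas 2 and 4. Those lemmas also rest on forbidding almost directed cycles. Here each reduces to one line, because all of them concern the same path $\pi$ and contradict the same arrowhead at $v$.

Comparing $G$ directly with $G'$ also removes the question of the order of deletions. A single-edge deletion lemma for MAGs can be iterated only while the intermediate graphs are MAGs, and this depends on the order. In the graph $H$ above, conditions (2)–(4) allow deleting $x\leftrightarrow y$ and $u\leftrightarrow v$ together, although deleting $x\leftrightarrow y$ first produces a graph that is not a MAG.

Finally, row (iv) needs only that $w$ is an ancestor of $y$ in $G'$. Theorem 1 therefore remains true if, in condition (4), alternative (b) is weakened to

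*(b′) every node of $P_i(x)$ is an ancestor of $y$ along the directed edges specified by $P'$, or the same holds with $x$ and $y$ exchanged.*

In particular, $P_i(x)\subseteq P'(y)$ suffices. For example, let $C'$ be the cycle $x\leftrightarrow u\leftrightarrow v\leftrightarrow y\leftrightarrow x$, with $P'(x)=\{q\}$, $P'(y)=\{q,r\}$ and $P'(u)=P'(v)=\emptyset$, where $q$ and $r$ lie outside $C'$. Deleting both $x\leftrightarrow y$ and $q\to y$ is permitted by (b′), but by neither (a) nor (b).

## 4 CONCLUSION

We gave a self-contained proof of the score pruning theorem of Rantanen et al. [2021]. It examines only the two ends of one inducing path, and it covers arbitrary component sizes, arbitrary local scores and simultaneous pruning in the presence of ties. The proof also yields the weaker condition (b′). We have not evaluated how many additional scores this condition removes in practice.
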